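# Complexity of ITL model checking under homogeneity: a trichotomy for the fragments of the interval logic HS

Claude

*Autonomous unpublished manuscript*

*Abstract*—Model checking for Halpern and Shoham's interval temporal logic HS is intractable in general, and this has motivated a search for fragments that can be checked in polynomial space. In this paper, we classify all 4096 fragments obtained by selecting modalities of HS, interpreted over finite Kripke structures under the homogeneity assumption and the strict, state-based semantics. We exhibit seven PSPACE-complete fragments, four of which are new, and we prove that every fragment not contained in one of them is either EXPSPACE-hard or complete for $\mathrm{AEXP_{pol}}$, that is, alternating exponential time with polynomially many alternations. Thus, unless $\mathrm{PSPACE}=\mathrm{AEXP_{pol}}$, these seven are exactly the maximal fragments in PSPACE. In particular, model checking for $A\bar AB\bar B\bar E$, whose complexity under homogeneity was open, is $\mathrm{AEXP_{pol}}$-complete.

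*Keywords*—Interval Temporal Logic; Model Checking; Complexity

## I. INTRODUCTION

A model checker decides whether the computations of a finite-state system meet a specification. Some specifications concern whole stretches of a computation, and interval temporal logics (ITLs) are designed to express them. The reference ITL is Halpern and Shoham's logic HS [11], whose twelve modalities correspond to Allen's relations between distinct intervals [1]. To interpret HS over a Kripke structure, one takes its finite paths as intervals (state-based semantics). Under the *homogeneity assumption*, a proposition letter holds on a path when it holds at all its states.

In [14], Molinari et al. proved that model checking for HS is decidable in this setting, with a non-elementary upper bound. In [15], Molinari, Montanari, and Peron looked for better-behaved fragments. They showed that the universal fragment of $A\bar ABE$ is coNP-complete and, using the algorithm of [16], that $A\bar A\bar B\bar E$ is PSPACE-complete. For its extension $A\bar AB\bar B\bar E$, they were left with a gap between PSPACE and EXPSPACE.

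In [4], Bozzelli et al. proved that $A\bar AB\bar B$ and $A\bar AE\bar E$ are in PSPACE, while $BE$ is EXPSPACE-hard. Membership in PSPACE was later shown for $D$ [5] and for $BD$ and $DE$ [7]. Some smaller fragments lie in the polynomial hierarchy [3], [17]. As for finite satisfiability under homogeneity, $ABD$ [8] and $BE$ [9] are EXPSPACE-complete.

The work closest to ours is [2], where Bozzelli et al. lowered the upper bound for $A\bar AB\bar B\bar E$ to $\mathrm{AEXP_{pol}}$. They obtained a matching lower bound when proposition letters are replaced by regular expressions, and recorded the homogeneous case as an open question. In [6], Bozzelli, Montanari, and Peron proved exponential lower bounds on the length of the path representatives used by such algorithms. These bounds do not imply hardness of the problem itself.

In this paper, we answer the question of [2] and extend the PSPACE-completeness theorem of [15] to a classification of all HS fragments, under the semantics of [15]. Section II fixes the notation. Section III states the classification and relates it to known results. Section IV proves the new upper bounds, and Sections V and VI prove the lower bounds. The conclusions point out what remains to be done.

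## II. PRELIMINARIES

### A. The interval temporal logic HS

HS formulas over a set $\mathcal{AP}$ of proposition letters are generated by

$$\psi::=p\mid\neg\psi\mid\psi\wedge\psi\mid\langle X\rangle\psi,$$

where $X$ is one of $A,L,B,E,D,O,\bar A,\bar L,\bar B,\bar E,\bar D,\bar O$. We write $[X]\psi$ for $\neg\langle X\rangle\neg\psi$. The *depth* of a formula is its maximum nesting of modalities. A *fragment* is a subset of the twelve modalities, identified with the set of formulas that use no other modality. Formulas are written out in full, with no succinct encoding. All reductions are polynomial-time many-one reductions.

### B. Kripke structures and tracks

*Definition 1:* A *finite Kripke structure* $\mathcal K=(\mathcal{AP},W,\delta,\mu,w_0)$ consists of a finite directed graph $(W,\delta)$ in which every state has a successor, a labelling $\mu:W\to2^{\mathcal{AP}}$, and an initial state $w_0$. A *path* is a nonempty finite sequence of states that follows $\delta$. A *track* is a path with at least two states.

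We write $\mathrm{fst}(\rho)$, $\mathrm{lst}(\rho)$, and $\mathrm{states}(\rho)$ for the first state, the last state, and the set of states of a path $\rho$. If $\rho=u\sigma v$, then $\sigma$ is a *factor* of $\rho$. It is *strictly inside* $\rho$ if $u$ and $v$ are both nonempty.

*Definition 2:* A track $\rho$ satisfies $p$ iff $p\in\mu(w)$ for all $w\in\mathrm{states}(\rho)$. It satisfies $\langle X\rangle\varphi$ iff some *$X$-successor* of $\rho$ satisfies $\varphi$. The successors for the six basic modalities are the tracks $\sigma$ given in Table I. The other modalities are compositions:

$$\langle L\rangle=\langle A\rangle\langle A\rangle,\qquad\langle D\rangle=\langle B\rangle\langle E\rangle,\qquad\langle O\rangle=\langle E\rangle\langle\bar B\rangle,$$
$$\langle\bar L\rangle=\langle\bar A\rangle\langle\bar A\rangle,\qquad\langle\bar D\rangle=\langle\bar B\rangle\langle\bar E\rangle,\qquad\langle\bar O\rangle=\langle B\rangle\langle\bar E\rangle.$$

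The *model checking problem* asks, given $\mathcal K$ and $\psi$, whether every track starting at $w_0$ satisfies $\psi$, written $\mathcal K\models\psi$.

Table I. Successors $\sigma$ of a track $\rho$ ($u$ and $v$ are nonempty).

| $X$ | Condition | $X$ | Condition |
|---|---|---|---|
| $A$ | $\mathrm{fst}(\sigma)=\mathrm{lst}(\rho)$ | $\bar A$ | $\mathrm{lst}(\sigma)=\mathrm{fst}(\rho)$ |
| $B$ | $\rho=\sigma v$ | $\bar B$ | $\sigma=\rho v$ |
| $E$ | $\rho=u\sigma$ | $\bar E$ | $\sigma=u\rho$ |

Every state of $\rho$ reaches $\mathrm{lst}(\rho)$. Hence the $L$-successors of $\rho$ are the tracks whose first state is reachable in at least one step from every state of $\rho$. In particular, they depend only on $\mathrm{states}(\rho)$.

We may assume that, for each state $w$, there is a letter $q_w$ labelling all states except $w$. Then $\mathit{occ}(w)=\neg q_w$ says that $w$ occurs in the track, and $\mathit{only}(S)=\bigwedge_{w\notin S}q_w$ says that the track stays within $S\subseteq W$.

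### C. Symmetry

Reversing all edges and tracks exchanges $A$ with $\bar A$, $L$ with $\bar L$, $O$ with $\bar O$, $B$ with $E$, and $\bar B$ with $\bar E$. It fixes $D$ and $\bar D$. The image of a formula or fragment under this exchange is its *mirror*. Since model checking refers to an initial state, we adopt two conventions that make our results symmetric.

Upper bounds are proved for the *track problem*: given any finite labelled graph, two states $s,t$, and a formula, does some track from $s$ to $t$ satisfy the formula? This problem is invariant under mirroring, and $|W|$ instances of it decide whether $\mathcal K\models\psi$.

Lower bounds produce *anchored* pairs $(\mathcal K,\Phi)$. This means that:

- every state has a predecessor and a successor;
- there are a state $s$ whose only predecessor is $s$ and a state $t$ whose only successor is $t$;
- $\Phi$ implies $\mathit{occ}(s)\wedge\mathit{occ}(t)$.

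Any track satisfying $\Phi$ then runs from $s$ to $t$. Such a track exists iff $\mathcal K\not\models\neg\Phi$ with initial state $s$. It also exists iff the reversed structure, with initial state $t$, violates the mirror of $\neg\Phi$. Both $\mathrm{AEXP_{pol}}$ and EXPSPACE are closed under complement, so a reduction to the existence of such a track proves hardness for a fragment and for its mirror.

## III. THE GENERAL PICTURE

Table II lists the seven fragments on which the classification rests.

Table II. Seven PSPACE-complete fragments.

| | Fragment | Mirror | Membership in PSPACE |
|---|---|---|---|
| $M_0$ | $A\bar A\bar B\bar E\bar DL\bar L$ | itself | [15], [16] |
| $M_1$ | $A\bar AB\bar BL\bar L$ | $A\bar AE\bar EL\bar L$ | [4] |
| $M_2$ | $\bar AB\bar B\bar E\bar D\bar OL\bar L$ | $AE\bar B\bar E\bar DOL\bar L$ | Theorem 2 |
| $M_3$ | $\bar ABD\bar E\bar OL\bar L$ | $AED\bar BOL\bar L$ | Theorem 3 |

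We use the following known results on model checking under homogeneity (see also [2, Table 1]).

- (K1) $A\bar A\bar B\bar E$ [15], [16], $A\bar AB\bar B$, and $A\bar AE\bar E$ [4] are in PSPACE.
- (K2) $A\bar AB\bar B\bar E$ and $A\bar AE\bar B\bar E$ are in $\mathrm{AEXP_{pol}}$ [2].
- (K3) $\bar B$ and $\bar E$ are PSPACE-hard [17].

The papers [2], [4] also admit one-state intervals. Their upper bounds apply here after restricting every modality, and the initial interval, by $\langle B\rangle\top$ or $\langle E\rangle\top$.

*Theorem 1:* Let $F$ be a fragment of HS. Under the semantics of Definition 2, model checking for $F$ over finite Kripke structures is:

- (a) in PSPACE, if $F$ is contained in one of the seven fragments of Table II, each of which is PSPACE-complete;
- (b) $\mathrm{AEXP_{pol}}$-complete, if (a) does not apply and $F$ is disjoint from $\{D,E,O\}$ or from $\{D,B,\bar O\}$;
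- (c) EXPSPACE-hard in all other cases.

*Proof:* We derive the statement from Theorems 2–7 below.

(a) This follows from (K1), Definition 2, and Theorems 2 and 3. Each of the seven fragments contains $\bar B$ or $\bar E$, so (K3) gives hardness.

(b) By symmetry, let $F$ be disjoint from $\{D,E,O\}$. Its modalities are definable in $A\bar AB\bar B\bar E$, so (K2) applies. Since $F\not\subseteq M_2$, we have $A\in F$. If $\bar O\notin F$, then $F\not\subseteq M_0$ gives $B\in F$, and $F\not\subseteq M_1$ gives $\bar E\in F$ or $\bar D\in F$. Hence $F$ contains $A\bar O$, $AB\bar E$, or $AB\bar D$, and Theorem 4 applies.

(c) Suppose $D\notin F$. Then $F$ contains $BE$, $E\bar O$, $O\bar O$, or $BO$. In the first case $D$ is definable and Theorem 6 applies. Theorem 5 covers the other three.

Suppose $D\in F$. If $\bar D\in F$, Theorem 7 applies. Otherwise, as $F$ is contained neither in $M_3$ nor in its mirror, it has some $X\in\{A,E,O,\bar B\}$ and some $X'\in\{\bar A,B,\bar O,\bar E\}$. If $X=\bar B$ and $X'=\bar E$, then $\bar D$ is definable and Theorem 7 applies. If exactly one of these equalities holds, Theorem 5 applies. If neither holds, Theorem 6 applies. ∎

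Counting the empty fragment, the three cases contain 668, 352, and 3076 fragments, respectively. Since $\mathrm{AEXP_{pol}}\subseteq\mathrm{EXPSPACE}$, we obtain the following.

*Corollary 1:* Under the same semantics, model checking for $A\bar AB\bar B\bar E$ and for $A\bar AE\bar B\bar E$ is $\mathrm{AEXP_{pol}}$-complete. Unless $\mathrm{PSPACE}=\mathrm{AEXP_{pol}}$, Table II lists exactly the maximal fragments whose model checking problem is in PSPACE.

*Example 1:* Let $r$ and $e$ label the states where a process requests and uses a resource, respectively. The formula $[D](e\to\langle\bar A\rangle r)$ says that each inner period of use can be immediately preceded by a period of request. It belongs to $\bar AD\subseteq M_3$. The formula $[B](r\to\langle\bar B\rangle r\wedge\langle\bar E\rangle r)$ says that each initial period of request can be prolonged in either direction. It belongs to $B\bar B\bar E\subseteq M_2$. Adding $A$ makes the first fragment EXPSPACE-hard and the second $\mathrm{AEXP_{pol}}$-complete.

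## IV. THE FRAGMENTS $M_2$ AND $M_3$

### A. Short tracks for $M_2$

By Definition 2, it suffices to consider $\bar A,B,\bar B,\bar E,L$. As in [2], [4], [16], we contract tracks while preserving the truth of formulas. In the absence of $A$, a coarse equivalence suffices, and its classes have representatives of polynomial length.

Cut a path immediately before the first occurrence of each state. This divides it into at most $|W|$ nonempty *blocks*. The *$h$-truncation* of a word consists of its first $h$ letters, or of the whole word if it is shorter. The $h$-truncation of a concatenation is determined by those of its parts.

For $h\ge2$, write $\rho\equiv_h\rho'$ if the two paths have equally many blocks and corresponding blocks have equal $h$-truncations. Equivalent paths have the same first state and the same set of states, and one is a track iff the other is.

*Lemma 1:* Let $h\ge2$ and $\rho\equiv_h\rho'$.

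1. If $u\rho$ is a path, then so is $u\rho'$, and $u\rho\equiv_hu\rho'$.
2. If $\rho v$ is a path, then there is a path $\rho'\gamma v\equiv_h\rho v$. If $\mathrm{lst}(\rho)=\mathrm{lst}(\rho')$, then $\gamma$ can be taken empty.
3. Every path is $\equiv_h$-equivalent to one with the same last state and length at most $|W|(h+|W|)$.

*Proof:* (1) Prepending $u$ merges a block with the preceding one exactly when its first state occurs in $u$. The same merges take place in both paths.

(2) If the last states agree, then $v$ extends the last block and creates new blocks in the same way in both paths. If they differ, the last blocks differ, so both have length at least $h$. Let $\gamma$ be the part of $\rho$ following an occurrence of $\mathrm{lst}(\rho')$. Appending $\gamma$ to $\rho'$ only lengthens its last block. Thus $\rho'\gamma\equiv_h\rho$, and the last states now agree.

(3) In a block longer than $h+|W|$, two positions beyond the first $h$ carry the same state. Remove the cycle between them. This preserves the last state and all truncations. Repeat until no such block remains. ∎

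*Lemma 2:* If $\rho\equiv_h\rho'$ are tracks, they satisfy the same $\bar AB\bar B\bar EL$ formulas of depth at most $h-2$.

*Proof:* We use induction on the formula, for all $h$ simultaneously. Boolean connectives are immediate. Proposition letters and $\langle L\rangle$ formulas depend only on the set of states, and $\langle\bar A\rangle$ formulas only on the first state. The cases $\langle\bar E\rangle$ and $\langle\bar B\rangle$ follow from Lemma 1(1) and 1(2).

For $\langle B\rangle\chi$, we have $h\ge3$. Let a proper prefix $\pi$ of $\rho$ satisfy $\chi$ and end at position $j$ of a block $\beta$. Let $\pi'$ be the prefix of $\rho'$ ending at position $\min(j,h-1)$ of the corresponding block $\beta'$. It is proper: if $\beta$ is the last block, then $j<|\beta|$, whence

$$\min(j,h-1)<\min(|\beta|,h)\le|\beta'|.$$

Moreover, $\pi\equiv_{h-1}\pi'$. Hence $\pi'$ is a track and satisfies $\chi$. ∎

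*Theorem 2:* Model checking for $M_2$ and for its mirror is in PSPACE.

*Proof:* Consider the track problem for a formula of depth $d$. Put $h=d+2$ and $\ell=|W|(h+|W|)$. Evaluate the formula by recursion on its structure, enumerating successors. Restrict to length at most $\ell$ the initial choice of a track, the $\bar A$- and $L$-successors, and the paths attached by $\bar B$ and $\bar E$.

For whole tracks, this restriction is justified by Lemmas 1(3) and 2. For attached paths, replace $u$ and $v$ by the short paths $u'$ and $v'$ of Lemma 1(3). Then $u\rho\equiv_hu'\rho$ by Lemma 1(2) and $\rho v\equiv_h\rho v'$ by Lemma 1(1), so Lemma 2 applies again. Every stored track has length at most $(d+1)\ell$, and the recursion depth is bounded by the size of the formula. ∎

### B. Profiles for $M_3$

It suffices to consider $\bar A,B,D,\bar E,L$. Here we represent a track by an object of polynomial size that can be updated when a state is prepended. The underlying idea, that certain truth values change monotonically along the prefixes of a track, also underlies the algorithms of [5], [7].

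Fix a formula $\psi$ of depth $d$. For $0\le h\le d$, let $\Gamma_h$ consist of the formulas $\langle B\rangle^j\alpha$ of depth at most $h$, where $j\ge0$ and $\alpha$ is either some $\mathit{occ}(w)$ or a subformula $\langle D\rangle\chi$ of $\psi$. This set has polynomial size. Its members remain true when a track is extended to the right. A formula is *relevant* if it is a subformula of $\psi$ or of a member of $\Gamma_d$.

The *colour* $\mathrm{col}_h(\rho)$ is the set of members of $\Gamma_h$ true on $\rho$. The *profile* $\mathrm{prof}_h(\rho)$ consists of $\mathrm{fst}(\rho)$ and the set of colours of the tracks that are prefixes of $\rho$, including $\rho$ itself. These colours form a chain under inclusion, with maximum $\mathrm{col}_h(\rho)$. The profiles of the prefixes are given by the nonempty initial segments of this chain. A two-state track $ab$ has colour $\{\mathit{occ}(a),\mathit{occ}(b)\}$.

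*Lemma 3:* Let $h\ge1$. From $P=\mathrm{prof}_h(\rho)$, one can compute in polynomial time both $\mathrm{prof}_{h-1}(\rho)$ and

$$\mathrm{Pre}(P)=\{\mathrm{prof}_{h-1}(\pi)\mid\pi\text{ is a $B$-successor of }\rho\}.$$

*Proof:* For the first, intersect each colour with $\Gamma_{h-1}$. For the second, associate with each $B$-successor $\pi$ the prefix $\pi^+$ of $\rho$ that is one state longer. The prefixes so obtained are exactly those whose colour contains $\langle B\rangle\mathit{occ}(\mathrm{fst}(\rho))$. By monotonicity,

$$\mathrm{col}_{h-1}(\pi)=\{\gamma\in\Gamma_{h-1}\mid\langle B\rangle\gamma\in\mathrm{col}_h(\pi^+)\}.$$

The profile of $\pi$ is the initial segment of $\mathrm{prof}_{h-1}(\rho)$ ending at this colour. ∎

We define two procedures. $\mathrm{Check}_h(\varphi,u,P)$, given in Algorithm 1, takes a relevant formula of depth at most $h$, a word $u$ of length 0 or 1, and a profile $P$.

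$\mathrm{Step}_h(a,P)$ takes a profile $P$ with first state $w$ and a predecessor $a$ of $w$. It returns the first state $a$, the colour of $aw$, and the colours

$$\{\gamma\in\Gamma_h\mid\mathrm{Check}_h(\gamma,a,P')\}$$

for all nonempty initial segments $P'$ of $P$. We write $P\to_hQ$ if $Q=\mathrm{Step}_h(a,P)$ for some such $a$.

**Algorithm 1** $\mathrm{Check}_h(\varphi,u,P)$

Let $w$ be the first state of $P$ and $C$ its largest colour. Let $f=\mathrm{fst}(uw)$, and let $S$ consist of the state in $u$, if any, and the states $v$ with $\mathit{occ}(v)\in C$. In the modal cases, call $Q$ *good* if $\mathrm{Check}_{h-1}(\chi,\varepsilon,Q)$ accepts.

- If $\varphi=p$, accept iff $p$ labels all states of $S$.
- If $\varphi$ is a negation or a conjunction, recurse on its arguments.
- If $\varphi=\langle B\rangle\chi$, accept iff $\mathrm{Check}_{h-1}(\chi,u,Q)$ accepts for some $Q\in\mathrm{Pre}(P)$, or $u\ne\varepsilon$ and $\mathrm{prof}_{h-1}(uw)$ is good.
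- If $\varphi=\langle D\rangle\chi$, accept iff $\varphi\in C$, or $u\ne\varepsilon$ and some $Q\in\mathrm{Pre}(P)$ is good.
- If $\varphi=\langle\bar E\rangle\chi$, let $Q_0$ be the restriction of $P$ to $\Gamma_{h-1}$. If $u\ne\varepsilon$, replace it by $\mathrm{Step}_{h-1}(u,Q_0)$. Accept iff $Q_0\to_{h-1}^+Q$ for some good $Q$.
- If $\varphi=\langle\bar A\rangle\chi$, accept iff $\mathrm{prof}_{h-1}(af)\to_{h-1}^*Q$ for some edge $(a,f)$ and some good $Q$.
- If $\varphi=\langle L\rangle\chi$, accept iff $\mathrm{prof}_{h-1}(ab)\to_{h-1}^*Q$ for some edge $(a,b)$ and some good $Q$ whose first state is reachable in at least one step from every state of $S$.

*Lemma 4:* Let $P=\mathrm{prof}_h(\rho)$, and let $u\rho$ and $a\rho$ be tracks. Then $\mathrm{Check}_h(\varphi,u,P)$ accepts iff $u\rho$ satisfies $\varphi$, and $\mathrm{Step}_h(a,P)=\mathrm{prof}_h(a\rho)$. The first assertion requires only that $u\rho$ be a track.

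*Proof:* We use induction on $h$. For each $h$, we first treat Check by induction on $\varphi$. Letters and connectives are immediate, since $S=\mathrm{states}(u\rho)$.

The $B$-successors of $u\rho$ are the tracks $u\pi$, with $\pi$ a $B$-successor of $\rho$, together with $uw$ when $u\ne\varepsilon$. The $D$-successors of $u\rho$ are those of $\rho$, together with the $B$-successors of $\rho$ when $u\ne\varepsilon$. A relevant formula $\langle D\rangle\chi$ of depth at most $h$ belongs to $\Gamma_h$, so $C$ records its truth on $\rho$. With Lemma 3, this settles these two cases.

By the inductive hypothesis, $\to_{h-1}$ leads from the profile of a track to exactly the profiles of its one-state left extensions. Every track is obtained from its last edge by such extensions. This settles $\bar E$, $\bar A$, and $L$.

Finally, the tracks that are prefixes of $a\rho$ are $aw$ and the tracks $a\pi$, with $\pi$ a track that is a prefix of $\rho$. Hence correctness of $\mathrm{Check}_h$ implies that of $\mathrm{Step}_h$. ∎

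*Theorem 3:* Model checking for $M_3$ and for its mirror is in PSPACE.

*Proof:* By Lemma 4, some track from $s$ to $t$ satisfies $\psi$ iff there are an edge $(a,t)$ and a profile $Q$ with first state $s$ such that $\mathrm{prof}_d(at)\to_d^*Q$ and $\mathrm{Check}_d(\psi,\varepsilon,Q)$ accepts.

Perform all reachability tests by Savitch's procedure, over all pairs consisting of a state and a nonempty chain of subsets of the appropriate $\Gamma_h$. Such pairs have polynomial size. A call whose argument is not of this form is rejected at once. The answers on pairs that are not profiles of tracks are irrelevant, because these pairs are unreachable from profiles of tracks.

Each level $h$ uses polynomial space of its own and makes one call at a time to level $h-1$. There are $d+1$ levels, so the total space is polynomial. ∎

## V. $\mathrm{AEXP_{pol}}$-HARDNESS OF THE FRAGMENTS $AB\bar E$, $AB\bar D$, AND $A\bar O$

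As in [2], we quantify over objects of exponential size by extending a track. Regular expressions are no longer available to inspect these objects. We therefore use an encoding in which *every* word represents a Boolean function, and in which a value is retrieved by a single subsequence test.

### A. Reading endpoints

Call a state $c$ *readable* if it has a predecessor and a successor and, for every path $acb$, the subgraph induced by $\{a,c,b\}$ is acyclic. For a path $\pi$, put

$$\mathit{is}(\pi)=\mathit{only}(\mathrm{states}(\pi))\wedge\bigwedge_{w\in\mathrm{states}(\pi)}\mathit{occ}(w).$$

With $a$ ranging over the predecessors and $b$ over the successors of $c$, define

$$\mathit{last}_A(c)=\langle A\rangle\bigvee_b\mathit{is}(cb),\qquad\mathit{last}_E(c)=\langle E\rangle\bigvee_a\mathit{is}(ac),\qquad\mathit{last}_O(c)=\langle O\rangle\bigvee_{a,b}\mathit{is}(acb).$$

The formulas $\mathit{first}_{X'}(c)$, for $X'\in\{\bar A,B,\bar O\}$, are defined symmetrically.

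*Lemma 5:* Let $c$ be readable. A track satisfying $\mathit{last}_X(c)$ ends at $c$, and the converse holds for tracks with at least three states. The symmetric statement holds for $\mathit{first}_{X'}(c)$.

*Proof:* An acyclic graph has at most one path through all its vertices. Thus each formula $\mathit{is}(\pi)$ used above holds on $\pi$ only. The cases $A$ and $E$ follow. An $O$-successor with three states consists of the last two states of the track and one further state, which gives the case $O$. ∎

### B. Tables

Let $T$ be a finite set of values, and let $\Sigma_n$ consist of $T$ and fresh letters $c_{i,0},c_{i,1},c_{i,2}$ for $1\le i\le n$. For $a\in\{0,1\}^n$ and $\tau\in T$, put

$$\mathrm{code}(a,\tau)=c_{n,a_n}\cdots c_{1,a_1}\;\tau\;c_{1,a_1+1}\cdots c_{n,a_n+1}.$$

We write $u\sqsubseteq w$ if $u$ is a (not necessarily contiguous) subsequence of $w$. The next lemma separates words by fresh letters, a device also used in lower bounds for the index of Simon's congruence [13].

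*Lemma 6:* For every $g:\{0,1\}^n\to T$, there is $w_g\in\Sigma_n^*$ such that $\mathrm{code}(a,\tau)\sqsubseteq w_g$ iff $g(a)=\tau$.

*Proof:* For $n=0$, take the single value of $g$. For $n>0$, let $g_e(a')=g(a'e)$ and put

$$w_g=c_{n,0}\,w_{g_0}\,c_{n,1}\,w_{g_1}\,c_{n,2}.$$

Each of the three displayed letters occurs once in $w_g$. Hence $\mathrm{code}(a'e,\tau)\sqsubseteq w_g$ iff $\mathrm{code}(a',\tau)\sqsubseteq w_{g_e}$, and induction applies. ∎

The *table gadget* of arity $n$ has the states $\triangleleft,o_1,o_2,o_3,\triangleright$ and the letters of $\Sigma_n$. Its edges are

$$\triangleleft\to o_1\to o_2\to o_3\to\triangleright\qquad\text{and}\qquad o_3\to c\to o_1\quad(c\in\Sigma_n).$$

A *table* is a path from $\triangleleft$ to $\triangleright$ within the gadget. It spells a word over $\Sigma_n$, and every word is spelled by a table. All letters are readable. Superscripts distinguish copies of the gadget.

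The *query gadget* for variables $x_1,\dots,x_r$, with $r\ge1$, adapts the structure used for SAT in [15]. It consists of the layers

$$\{s\},\{s_1\},\dots,\{s_\ell\},\{x_{1,0},x_{1,1}\},\dots,\{x_{r,0},x_{r,1}\},$$

with all edges from each layer to the next and a loop on $s$. Here $\ell=2n+1$ for the largest arity $n$ in use. No edge will enter this gadget from outside. A path from $s$ through the gadget determines an assignment $\nu$, with $\nu(x_i)=e$ iff $x_{i,e}$ occurs.

Fix $X\in\{A,E,O\}$ and $Y\in\{B,D,\bar O\}$. Consider a copy $j$ of the table gadget of arity $n$, a tuple $y=(x_{i_1},\dots,x_{i_n})$, and $\tau\in T$. We define formulas $\lambda_1,\dots,\lambda_{2n+1}$, starting with $\lambda_{n+1}=\mathit{last}_X(\tau^j)$. For $k\ne n+1$, the $k$-th letter of $\mathrm{code}(a,\tau)$ depends on a single bit $a_p$. Writing $c(e)$ for this letter when $a_p=e$, put

$$\lambda_k=\bigvee_{e\in\{0,1\}}\bigl(\mathit{occ}(x_{i_p,e})\wedge\mathit{last}_X(c(e)^j)\bigr).$$

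Finally, put

$$\mathit{look}^j(y,\tau)=\langle Y\rangle\bigl(\lambda_{2n+1}\wedge\langle Y\rangle(\lambda_{2n}\wedge\cdots\wedge\langle Y\rangle\lambda_1)\bigr).$$

This formula has polynomial size.

*Lemma 7:* Let $\rho$ start at $s$ and traverse the query gadget with assignment $\nu$. Suppose that its states in copy $j$ form exactly one table, spelling $w$. Then $\rho$ satisfies $\mathit{look}^j(y,\tau)$ iff $\mathrm{code}(\nu(y),\tau)\sqsubseteq w$.

*Proof:* ($\Rightarrow$) Let $\rho_{2n+1},\dots,\rho_1$ be the successive witnesses. Each step moves the right endpoint strictly to the left. At the left endpoint, $B$ changes nothing and $D$ removes states. The modality $\bar O$ can only add copies of $s$, since $s$ has no other predecessor. Thus $\mathit{occ}(x_{i,e})$ can hold on $\rho_k$ only if $e=\nu(x_i)$. By Lemma 5, the right endpoints of $\rho_1,\dots,\rho_{2n+1}$ spell the required subsequence.

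($\Leftarrow$) Fix an occurrence of the subsequence, and let $\rho_k$ be the prefix of $\rho$ ending at its $k$-th letter. If $Y=D$, remove the first $2n+2-k$ states of $\rho_k$. If $Y=\bar O$, prepend that many copies of $s$. At most $\ell$ states are removed, so $\rho_k$ retains the assignment, has at least three states, and satisfies $\lambda_k$. Each $\rho_k$ with $k\le2n$ is a $Y$-successor of $\rho_{k+1}$. Also, $\rho_{2n+1}$ is a $Y$-successor of $\rho$, because it ends before $\triangleright^j$. ∎

### C. The reduction

By [12, Theorem 3.11], it is $\mathrm{AEXP_{pol}}$-complete to decide the truth of sentences

$$\Psi=Q_1f_1\cdots Q_mf_m\;\forall x_1\cdots\forall x_r\;\theta.$$

Here $Q_j\in\{\exists,\forall\}$, each $f_j$ ranges over the Boolean functions of a given arity, and $\theta$ is a Boolean combination of variables $x_i$ and atoms $f_j(y)$, with $y$ a tuple of these variables.

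Let $X=A$, and let $(Y,Z)$ be $(B,\bar E)$, $(B,\bar D)$, or $(\bar O,\bar O)$. For each $f_j$, take a copy $j$ of the table gadget of the same arity, with $T=\{0,1\}$. The structure $\mathcal K_\Psi$ connects in series the query gadget, the copies $m,m-1,\dots,1$, and a tail

$$\triangleleft^0\to t_{m+1}\to t_m\to\cdots\to t_0\to t,$$

with a loop on $t$. For $0\le j\le m$, put

$$\mathit{stage}_j=\mathit{occ}(\triangleleft^j)\wedge\mathit{occ}(t_j)\wedge\bigwedge_{(w,\triangleleft^j)\in\delta}\neg\mathit{occ}(w).$$

As $\triangleleft^j$ lies on no cycle, this says that the track starts at $\triangleleft^j$ and contains $t_j$. Put also $\mathit{stage}_{m+1}=\mathit{occ}(s)\wedge\mathit{occ}(t_{m+1})$.

Obtain $\theta^*$ from $\theta$ by replacing each atom $x_i$ with $\mathit{occ}(x_{i,1})$ and each atom $f_j(y)$ with $\mathit{look}^j(y,1)$. Define

$$\xi_m=[Z](\mathit{stage}_{m+1}\to\theta^*),\qquad\xi_{j-1}=\begin{cases}\langle Z\rangle(\mathit{stage}_j\wedge\xi_j)&\text{if }Q_j=\exists,\\ [Z](\mathit{stage}_j\to\xi_j)&\text{if }Q_j=\forall,\end{cases}$$

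$$\Phi=\mathit{occ}(s)\wedge\mathit{occ}(t)\wedge\langle A\rangle\langle Z\rangle(\mathit{stage}_0\wedge\xi_0).$$

The pair $(\mathcal K_\Psi,\Phi)$ is anchored and computable in polynomial time.

*Theorem 4:* Model checking for each of $AB\bar E$, $AB\bar D$, $A\bar O$, and their mirrors is $\mathrm{AEXP_{pol}}$-hard.

*Proof:* Let a table spelling $w$ represent the function whose value at $a$ is 1 iff $\mathrm{code}(a,1)\sqsubseteq w$. Every table represents a Boolean function, and by Lemma 6 every Boolean function of the given arity is represented.

Let $\rho$ satisfy $\mathit{stage}_j$, with $j\le m$. It contains one table from each of the copies $j,\dots,1$. A $Z$-successor has the form $u\pi$, where $\pi$ is $\rho$, a right extension of $\rho$, or a proper prefix of $\rho$. If this successor satisfies $\mathit{stage}_{j+1}$, then $t_{j+1}$ occurs in $\pi$, since it cannot precede $\triangleleft^j$. So all tables of $\rho$ are retained. Furthermore, $u$ is a table of copy $j+1$ if $j<m$, and a path from $s$ through the query gadget if $j=m$.

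Conversely, every such $u$ occurs in a successor satisfying $\mathit{stage}_{j+1}$. For $\bar E$, take $\pi=\rho$. For $\bar D$, append one state to $\rho$. For $\bar O$, cut $\rho$ after $t_{j+1}$, which gives a proper prefix because $\rho$ contains $t_j$.

By Lemma 7, on a track satisfying $\mathit{stage}_{m+1}$ the formula $\theta^*$ has the truth value of $\theta$ under the represented functions and assignment. By downward induction on $j$, a track satisfying $\mathit{stage}_j$ satisfies $\xi_j$ iff

$$Q_{j+1}f_{j+1}\cdots Q_mf_m\;\forall x_1\cdots\forall x_r\;\theta$$

holds for the functions $f_1,\dots,f_j$ that it represents.

Finally, any track from $s$ to $t$ has the $A$-successor $ttt$. For each choice of $Z$, this has a $Z$-successor satisfying $\mathit{stage}_0$. Hence some track satisfies $\Phi$ iff $\Psi$ is true. ∎

## VI. EXPSPACE-HARDNESS OF THE REMAINING FRAGMENTS

We reduce from exponential corridor tiling, which is EXPSPACE-complete [10] (see also [4]). An instance consists of a finite set $T$ of tiles, relations $H,V\subseteq T^2$, tiles $\tau_0,\tau_F$, and $n\ge1$ in unary. We identify $\{0,1\}^n$ with $\{0,\dots,2^n-1\}$, most significant bit first. A *tiling* is a nonempty sequence of rows $g_1,\dots,g_N:\{0,1\}^n\to T$ such that:

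- $g_1(0)=\tau_0$ and $g_N(2^n-1)=\tau_F$;
- $(g_i(a),g_i(a+1))\in H$ for all $i$ and all $a<2^n-1$;
- $(g_i(a),g_{i+1}(a))\in V$ for all $i<N$ and all $a$.

The question is whether a tiling exists. By forcing two initial rows of fresh tiles, we may assume that every tiling has at least three rows.

All reductions of this section use five copies, named $\mathrm{in},0,1,2,\mathrm{out}$, of a gadget with an entry $\triangleleft$ and an exit $\triangleright$. Within the gadget, no edge enters $\triangleleft$ or leaves $\triangleright$. The *links* are the pairs

$$(\mathrm{in},j),\qquad(j,\,j+1\bmod3),\qquad(j,\mathrm{out})\qquad\text{for }j\in\{0,1,2\}.$$

Each link $(j,k)$ gives an edge $\triangleright^j\to\triangleleft^k$. We also add $\triangleright^{\mathrm{out}}\to t$ and a loop on $t$. Let $W_j$ be the set of states of copy $j$ and, for each link, put

$$\mathit{win}_{j,k}=\mathit{occ}(\triangleleft^j)\wedge\mathit{occ}(\triangleright^k)\wedge\mathit{only}(W_j\cup W_k).$$

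None of $(k,j)$, $(j,j)$, $(k,k)$ is a link. Thus $\mathit{win}_{j,k}$ holds exactly on the tracks consisting of one traversal of copy $j$ followed by one of copy $k$. We call these tracks *windows*.

### A. One table per row

Use the table gadget of arity $n$ over the tile set $T$. Add a query gadget, with state set $W_Q$, for two $n$-tuples of variables $y,y'$. Connect its last layer to every $\triangleleft^j$ with $j\ne\mathrm{out}$.

For a link $(j,k)$, let $\theta_{j,k}$ express the following conditions. The values of $y,y'$ are read by $\mathit{occ}$, and "table $i$ has tile $\tau$ at $y$" stands for $\mathit{look}^i(y,\tau)$.

1. Each of the tables $j,k$ has exactly one tile at $y$.
2. If $y'=y+1$, then in each of the two tables the tiles at $y$ and $y'$ are related by $H$.
3. The tiles of tables $j$ and $k$ at $y$ are related by $V$.
4. If $j=\mathrm{in}$ and $y=0$, then table $j$ has tile $\tau_0$ at $y$.
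5. If $k=\mathrm{out}$ and $y=2^n-1$, then table $k$ has tile $\tau_F$ at $y$.

This is a Boolean combination of polynomial size. We instantiate the modalities in one of two ways:

- (i) $X\in\{A,E,O\}$, $U=Y=D$, $Z=\bar E$, and $\mathit{start}_{j,k}=\mathit{win}_{j,k}$;
- (ii) $U=X\in\{E,O\}$, $Y=Z=\bar O$, and $\mathit{start}_{j,k}=\mathit{first}_{\bar O}(\triangleleft^j)$.

The states $\triangleleft^j$ are readable. Put

$$\mathit{qwin}_{j,k}=\mathit{occ}(s)\wedge\mathit{occ}(\triangleright^k)\wedge\mathit{only}(W_Q\cup W_j\cup W_k),$$

$$\Phi=\mathit{occ}(s)\wedge\mathit{occ}(\triangleleft^{\mathrm{in}})\wedge\mathit{occ}(t)\wedge\bigwedge_{(j,k)}[U]\bigl(\mathit{start}_{j,k}\to[Z](\mathit{qwin}_{j,k}\to\theta_{j,k})\bigr),$$

where the conjunction ranges over the links. The resulting pair is anchored.

*Theorem 5:* Model checking for each of $AD\bar E$, $ED\bar E$, $OD\bar E$, $E\bar O$, $O\bar O$, and their mirrors is EXPSPACE-hard.

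*Proof:* A track $\rho$ satisfying the first three conjuncts runs from $s$ through the query gadget, then through at least three tables, and then to $t$. Its first table is in copy $\mathrm{in}$ and its last in copy $\mathrm{out}$.

We claim that the conjunct for $(j,k)$ evaluates $\theta_{j,k}$ exactly on the tracks $u\sigma$, where $\sigma$ is a factor of $\rho$ satisfying $\mathit{win}_{j,k}$ and $u$ is a path from $s$ through the query gadget.

In both cases, a track reached by the two boxes has the form $u\sigma$, where $\sigma$ starts at $\triangleleft^j$ and is a factor of $\rho$, possibly followed by copies of $t$. Suppose it satisfies $\mathit{qwin}_{j,k}$. No predecessor of $\triangleleft^j$ lies in $W_j\cup W_k$, and no edge enters $W_Q$ from outside. Hence $u$ lies in $W_Q$, while $\sigma$ lies in $W_j\cup W_k$ and is a window of $\rho$.

Conversely, let $u$ and $\sigma$ be as in the claim. In case (i), $\sigma$ is strictly inside $\rho$, and $u\sigma$ is an $\bar E$-successor of $\sigma$. In case (ii), take the suffix of $\rho$ that begins with $\sigma$, and append $t$ if $U=O$. This is a $U$-successor of $\rho$ satisfying $\mathit{start}_{j,k}$. It has $\sigma$ as a proper prefix, so $u\sigma$ is an $\bar O$-successor of it. This proves the claim.

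By Lemma 7, $\rho$ satisfies $\Phi$ iff conditions 1–5 hold for all pairs of consecutive tables and all values of $y,y'$. Condition 1 makes each table define a row, and the others make these rows a tiling. Conversely, the words $w_{g_1},\dots,w_{g_N}$ of Lemma 6 turn any tiling into such a track. ∎

### B. One cell per tile

The last two reductions attach a binary counter to each tile, as is customary (cf. [4]). The *cell gadget* consists of the layers

$$\{\triangleleft\},\{b_{0,0},b_{0,1}\},\dots,\{b_{n,0},b_{n,1}\},\;T,\;\{d_{n,0},d_{n,1}\},\dots,\{d_{0,0},d_{0,1}\},\{\triangleright\},$$

with all edges from each layer to the next. Arrange five copies as above, and add a state $s$ with a loop and an edge to $\triangleleft^{\mathrm{in}}$. All bit and tile states are readable.

A *cell* is a traversal of one copy. It is *inner* if the copy is 0, 1, or 2. It is *symmetric* if, for each $i$, it visits $b_{i,e_i}$ and $d_{i,e_i}$ for the same $e_i$. Its *number* is then $e_0e_1\cdots e_n$, its *parity* is $e_0$, and its *column* is $e_1\cdots e_n$.

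On a window, the bits and tiles of both cells are read by $\mathit{occ}$. Hence, on tracks from $s$ to $t$, a formula $[D]\bigwedge_{(j,k)}(\mathit{win}_{j,k}\to\beta_{j,k})$ imposes Boolean conditions $\beta_{j,k}$ on all pairs of consecutive cells. The in-cell and the out-cell can also be read directly by $\mathit{occ}$, as their copies are traversed once.

We thus obtain a $D$ formula $\mathit{seg}$ of polynomial size that defines the *segments*. These are the tracks from $s$ to $t$ in which:

- all cells are symmetric;
- the in-cell has the number and tile of the first inner cell, and the out-cell has those of the last inner cell;
- the number increases by 1 modulo $2^{n+1}$ from each inner cell to the next;
- consecutive inner cells of equal parity have tiles related by $H$.

Let $\mathit{grid}$ add to $\mathit{seg}$ that the in-cell has column 0 and tile $\tau_0$, and that the out-cell has column $2^n-1$ and tile $\tau_F$. The inner cells of a track satisfying $\mathit{grid}$ form complete rows of alternating parity. Such tracks encode exactly the sequences of rows that meet all tiling conditions except possibly the one on $V$. It remains to express that condition.

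*Theorem 6:* For all $X\in\{A,E,O\}$ and $X'\in\{\bar A,B,\bar O\}$, model checking for the fragment $\{X,X',D\}$ is EXPSPACE-hard.

*Proof:* For a bit or tile state $c$, let $\mathit{first}(c)$, $\mathit{last}(c)$, and $\mathit{occ}(c)$ denote the disjunctions over the five copies $j$ of $\mathit{first}_{X'}(c^j)$, $\mathit{last}_X(c^j)$, and $\mathit{occ}(c^j)$. For $1\le i\le n$ and $R\subseteq T^2$, put

$$\eta_0=\bigwedge_{e\in\{0,1\}}\bigl(\mathit{occ}(b_{0,e})\vee\mathit{occ}(d_{0,e})\bigr),$$

$$\eta_i=\langle D\rangle\Bigl(\eta_{i-1}\wedge\bigvee_{e\in\{0,1\}}\bigl(\mathit{first}(d_{i,e})\wedge\mathit{last}(b_{i,e})\bigr)\Bigr),$$

$$\mathit{match}(R)=\langle D\rangle\Bigl(\eta_n\wedge\bigvee_{(\tau,\tau')\in R}\bigl(\mathit{first}(\tau)\wedge\mathit{last}(\tau')\bigr)\Bigr).$$

The anchored formula is $\Phi=\mathit{grid}\wedge[D]\bigl(\mathit{match}(T^2)\to\mathit{match}(V)\bigr)$.

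Let $\rho$ satisfy $\mathit{grid}$. A factor from a state $d_{1,e}$ to a state $b_{1,e}$ satisfies $\eta_0$ iff it crosses a boundary between two rows. Therefore a factor $\sigma$ satisfies $\mathit{match}(R)$ iff, strictly inside it, there is a subsequence

$$\tau\;d_{n,a_n}\cdots d_{1,a_1}\;\big|\;b_{1,a_1}\cdots b_{n,a_n}\;\tau'\tag{1}$$

with $a\in\{0,1\}^n$ and $(\tau,\tau')\in R$, where the bar marks a row boundary.

Fix a boundary and $a$. Reading forwards from the boundary, the earliest occurrence of $b_{1,a_1}\cdots b_{k,a_k}$ as a subsequence ends in column $a_1\cdots a_k0\cdots0$ of the following row. This follows by induction on $k$: the next bit is found in the same cell if it is 0, and first appears in column $a_1\cdots a_k10\cdots0$ if it is 1. Symmetrically, the latest occurrence of $d_{k,a_k}\cdots d_{1,a_1}$ before the boundary begins in column $a_1\cdots a_k1\cdots1$ of the preceding row. Thus the innermost occurrence of (1), with unrestricted tiles, joins the tiles in column $a$ of these two rows.

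Suppose the condition on $V$ holds. Any witness for $\mathit{match}(T^2)$ encloses the innermost occurrence for the same boundary and the same $a$. That occurrence witnesses $\mathit{match}(V)$, so $\rho$ satisfies $\Phi$.

Conversely, let $\rho$ satisfy $\Phi$. Let $\sigma$ consist of the cells from column $a$ of a row to column $a$ of the next row. It satisfies $\mathit{match}(T^2)$, and hence $\mathit{match}(V)$, say with bit string $a'$. As $\sigma$ has only one boundary, the columns $c$ and $c'$ of the two witnessing tiles satisfy $a\le c\le a'\le c'\le a$. So both tiles are in column $a$, and they are related by $V$. ∎

*Theorem 7:* Model checking for $D\bar D$ is EXPSPACE-hard.

*Proof:* Let $\mathit{span}$ be the $D$ formula that adds two requirements to $\mathit{seg}$:

- the in-cell and the out-cell have the same column;
- for some $e$, the in-cell has parity $e$, the out-cell has parity $1-e$, and no cell of parity $1-e$ is directly followed by one of parity $e$.

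The second requirement says that the parity changes exactly once. So $\mathit{span}$ defines the segments with exactly $2^n+1$ inner cells. Let $\mathit{fit}$ be the propositional formula saying that the tiles of the in-cell and the out-cell are related by $V$. The anchored formula is

$$\Phi=\mathit{grid}\wedge[D]\Bigl(\bigl(\mathit{only}(W_0\cup W_1\cup W_2)\wedge\langle\bar D\rangle\mathit{span}\bigr)\to\langle\bar D\rangle(\mathit{span}\wedge\mathit{fit})\Bigr).$$

Let $\rho$ satisfy $\mathit{grid}$, and let $\pi$ consist of $2^n+1$ consecutive inner cells of $\rho$. Its first and last cells are vertically adjacent, and every vertically adjacent pair arises in this way. Since $(\mathrm{in},j)$ and $(j,\mathrm{out})$ are links for all $j\in\{0,1,2\}$, we can extend $\pi$ to a track satisfying $\mathit{span}$. We do so by adding $s$, an in-cell duplicating its first cell, an out-cell duplicating its last cell, and $t$. No extension satisfying $\mathit{span}$ has further inner cells. Hence $\pi$ satisfies $\langle\bar D\rangle(\mathit{span}\wedge\mathit{fit})$ iff its first and last tiles are related by $V$. This shows that $\Phi$ implies the condition on $V$.

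Conversely, let $\rho$ encode a tiling, and let a factor $\sigma$ satisfy the antecedent. It lies within the inner cells of $\rho$. Being also a factor of a track satisfying $\mathit{span}$, it contains at most $2^n$ edges between cells. Thus it meets at most $2^n+1$ cells of $\rho$. As $\rho$ has at least two rows, $\sigma$ is contained in some $\pi$ as above. The extension of $\pi$ just constructed is a $\bar D$-successor of $\sigma$ satisfying $\mathit{span}\wedge\mathit{fit}$. ∎

## VII. CONCLUSIONS

We have shown that, under homogeneity and the strict, state-based semantics, model checking for each HS fragment over finite Kripke structures is in PSPACE, $\mathrm{AEXP_{pol}}$-complete, or EXPSPACE-hard. The case can be read off the list of modalities. In particular, adding either $B$ or $E$ to the PSPACE-complete fragment $A\bar A\bar B\bar E$ of [15] makes it $\mathrm{AEXP_{pol}}$-complete, while exchanging $A$ for $B$, or $\bar A$ for $E$, preserves PSPACE-completeness.

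For the fragments of case (c) we have proved only a lower bound, and we do not claim that it is tight. Our reductions also use Kripke structures that grow with the input, so they do not determine the complexity of checking formulas against a fixed system.

## REFERENCES

[1] J. F. Allen, "Maintaining knowledge about temporal intervals," *Communications of the ACM*, vol. 26(11), pp. 832–843, 1983.

[2] L. Bozzelli, A. Molinari, A. Montanari, and A. Peron, "On the complexity of model checking for syntactically maximal fragments of the interval temporal logic HS with regular expressions," in *GandALF*, 2017, arXiv:1709.02094.

[3] L. Bozzelli, A. Molinari, A. Montanari, A. Peron, and P. Sala, "Model checking the logic of Allen's relations meets and started-by is $P^{NP}$-complete," in *GandALF*, 2016, arXiv:1609.04090.

[4] ——, "Which fragments of the interval temporal logic HS are tractable in model checking?" *Theoretical Computer Science*, vol. 764, 2019.

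[5] ——, "Satisfiability and model checking for the logic of sub-intervals under the homogeneity assumption," *Logical Methods in Computer Science*, vol. 18(1), 2022.

[6] L. Bozzelli, A. Montanari, and A. Peron, "Complexity analysis of a unifying algorithm for model checking interval temporal logic," *Information and Computation*, vol. 280, 104640, 2021.

[7] L. Bozzelli, A. Montanari, A. Peron, and P. Sala, "Pspace-completeness of the temporal logic of sub-intervals and suffixes," *Information and Computation*, vol. 294, 105083, 2023.

[8] ——, "The addition of temporal neighborhood makes the logic of prefixes and sub-intervals EXPSPACE-complete," *Logical Methods in Computer Science*, vol. 20(1), 2024.

[9] D. Della Monica, A. Montanari, G. Puppis, and P. Sala, "The logic of prefixes and suffixes is elementary under homogeneity," in *LICS*, 2023, arXiv:2304.11483.

[10] P. van Emde Boas, "The convenience of tilings," in *Complexity, Logic, and Recursion Theory*. Marcel Dekker, 1997, pp. 331–363.

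[11] J. Y. Halpern and Y. Shoham, "A propositional modal logic of time intervals," *Journal of the ACM*, vol. 38(4), pp. 935–962, 1991.

[12] M. Hannula, J. Kontinen, M. Lück, and J. Virtema, "On quantified propositional logics and the exponential time hierarchy," in *GandALF*, ser. EPTCS 226, 2016, pp. 198–212.

[13] P. Karandikar, M. Kufleitner, and P. Schnoebelen, "On the index of Simon's congruence for piecewise testability," *Information Processing Letters*, vol. 115(4), 2015, arXiv:1310.1278.

[14] A. Molinari, A. Montanari, A. Murano, G. Perelli, and A. Peron, "Checking interval properties of computations," *Acta Informatica*, vol. 53, 2016, arXiv:1601.03195.

[15] A. Molinari, A. Montanari, and A. Peron, "Complexity of ITL model checking: some well-behaved fragments of the interval logic HS," in *TIME*, 2015, arXiv:1601.03202.

[16] ——, "Model checking for fragments of Halpern and Shoham's interval temporal logic based on track representatives," *Information and Computation*, vol. 259, 2018, arXiv:1709.01849. Preliminary version in *CSL*, 2015.

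[17] A. Molinari, A. Montanari, A. Peron, and P. Sala, "Model checking well-behaved fragments of HS: the (almost) final picture," in *KR*, 2016.
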